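\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\da}{\downarrow}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Extending the separable Fan majorization relation with thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The separable Fan majorization relation compares a sum of \(m\) tensor products of \(n\) positive semi-definite operators with its aligned version, in which each factor is replaced by the diagonal matrix of its decreasingly ordered eigenvalues. The relation is known to hold for \(m=2\) and to fail in general for \(m,n\geq3\). It is shown to hold for all \(m\) and all \(n\geq2\) once the unaligned sum is tensored with \(n-2\) copies of the thermal state with eigenvalues \((e-1)e^{-j}\), \(j\geq1\). In particular, the inequality for the sum of the \(k\) largest eigenvalues holds up to a factor \((e/(e-1))^{n-2}\), regardless of \(m\), \(k\) and the dimensions. The proof aligns one factor at a time. For this step, the thermal state and the constant \(e/(e-1)\) are both shown to be optimal. It is also shown that the \(k\)th inequality holds without loss in all dimensions if and only if \(\min(m,n,k)\leq2\). The optimal dependence on \(n\) when all factors are aligned is left open.
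\end{abstract}

\section{Introduction}
\label{sec:intro}

Several additivity questions in quantum information theory come down to asking how pure a mixture can be when its components are constrained to be tensor products. An example is the spin alignment conjecture, which Leditzky et al.\ posed in their study of platypus channels \cite{Leditzky}. The natural guess is that the mixture is purest when its components are aligned particle by particle. Majorization makes this guess precise, and a majorization version of the conjecture was studied by Alhejji and Knill \cite{AlhejjiKnill}. Song and Chen showed that this version is false \cite{SongChen}. So local alignment is not always optimal, and one would like to know how far from optimal it can be. We address this question for sums of tensor products.

Let \(q_1,q_2,\ldots\) be the standard basis vectors. If \(A\) is a self-adjoint operator on \(\bC^d\) with eigenvalues \(\la_1(A)\geq\cdots\geq\la_d(A)\), we follow Ref.~\cite{Alhejji} and write \(A^\da:=\sum_i\la_i(A)q_iq_i^*\). The sum of the \(k\) largest eigenvalues is \(s_k(A)\), and \(\preceq\) stands for majorization (see Sec.~\ref{sec:prelims}). In this notation, Ky Fan's relation \cite{Fan} reads \(\sum_iA_i\preceq\sum_iA_i^\da\).

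\begin{definition}
\label{def:sums}
For \(i\in[m]:=\{1,\ldots,m\}\) and \(\ell\in[n]\), let \(A_{i,\ell}\) be a positive semi-definite operator on \(\bC^{d_\ell}\). The associated \emph{sum} and \emph{aligned sum} are
\begin{align}
X:=\sum_{i=1}^m A_{i,1}\otimes\cdots\otimes A_{i,n},\qquad
\hX:=\sum_{i=1}^m A_{i,1}^\da\otimes\cdots\otimes A_{i,n}^\da .
\end{align}
\end{definition}

The \emph{separable Fan majorization relation} is the statement \(X\preceq\hX\). Alhejji proved it for \(m=n=2\) by linear programming \cite{Alhejji}. Alhejji and Kelson-Packer proved it for \(m=2\) and every \(n\), and gave an example with \(m=n=3\) in which \(s_3(X)>s_3(\hX)\) \cite{AKP}. They left open the case \(n=2\), \(m\geq3\). To our recollection, that case was then settled affirmatively in a preprint \cite{Wolf} that we have not been able to consult. We include a proof of it (Prop.~\ref{prop:two}) and do not claim it as new.

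Our subject is the range \(m,n\geq3\), where the relation is false. Grouping the summands in pairs gives \(s_k(X)\leq\lceil m/2\rceil s_k(\hX)\). We know of no earlier bound on the ratio \(s_k(X)/s_k(\hX)\) that is uniform in \(m\), \(k\) and the dimensions, even for \(n=3\). Our main result is that a fixed amount of noise for each factor beyond the second restores the relation.

\begin{definition}
The \emph{thermal state} is the operator \(\tau:=(e-1)\sum_{j\geq1}e^{-j}q_jq_j^*\) on the space of square-summable sequences. It has unit trace, and \(s_j(\tau)=1-e^{-j}\).
\end{definition}

\begin{thm}
\label{thm:main}
Let \(m\geq1\) and \(n\geq2\), and let \(X\) and \(\hX\) be as in Def.~\ref{def:sums}. Then
\begin{align}
\label{eq:main}
X\otimes\tau^{\otimes(n-2)}\preceq\hX .
\end{align}
In particular, for every \(k\geq1\),
\begin{align}
\label{eq:mainconst}
s_k(X)\leq\Big(\frac{e}{e-1}\Big)^{n-2}s_k(\hX).
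\end{align}
\end{thm}

The main theorem of Ref.~\cite{Alhejji} is the case \(m=n=2\).

We prove Thm.~\ref{thm:main} by aligning one factor at a time. This approach is considered in the concluding remarks of Ref.~\cite{Alhejji}, where an example shows that \(\sum_iA_i^\da\otimes B_i\) need not majorize \(\sum_iA_i\otimes B_i\). (It does when every \(A_i\) has rank one, by a theorem of Nielsen and Kempe \cite{NielsenKempe}.) We determine exactly how much can be lost in this step.

\begin{thm}
\label{thm:one}
Let \(\sigma\) be a quantum state of finite or infinite rank. The relation
\begin{align}
\label{eq:one}
\Big(\sum_{i=1}^mA_i\otimes B_i\Big)\otimes\sigma\preceq\sum_{i=1}^mA_i^\da\otimes B_i
\end{align}
holds for all \(m\) and all positive semi-definite \(A_i,B_i\), in all finite dimensions, if and only if \(\sigma\preceq\tau\). Moreover, \(e/(e-1)\) is the least constant \(\gamma\) such that
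\begin{align}
s_k\Big(\sum_iA_i\otimes B_i\Big)\leq\gamma\, s_k\Big(\sum_iA_i^\da\otimes B_i\Big)
\end{align}
for all such operators and all \(k\).
\end{thm}

Our last result identifies the eigenvalue inequalities that need no correction. Its new part is the case \(k=2\), with \(m\) and \(n\) arbitrary.

\begin{thm}
\label{thm:class}
Fix positive integers \(m,n,k\). The inequality \(s_k(X)\leq s_k(\hX)\) holds for all sums as in Def.~\ref{def:sums}, in all dimensions, if and only if \(\min(m,n,k)\leq2\).
\end{thm}

\subsection{Structure of the paper}
We fix notation in Sec.~\ref{sec:prelims}. In Sec.~\ref{sec:schema}, we estimate the effect of aligning one factor and derive Thm.~\ref{thm:one}. Thms.~\ref{thm:main} and~\ref{thm:class} are proven in Sec.~\ref{sec:apps}, and Sec.~\ref{sec:conclusion} discusses the dependence on \(n\). The examples behind the optimality claims are constructed in App.~\ref{sec:appendix}.

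\section{Notation and background}
\label{sec:prelims}

We write \(A\leq B\) if \(B-A\) is positive semi-definite. In that case \(\la_i(A)\leq\la_i(B)\) for all \(i\), by Weyl's monotonicity principle. The projector onto a subspace \(W\) is \(P_W\). The trace norm and the Frobenius norm are \(\|\cdot\|_1\) and \(\|\cdot\|_2\). Ref.~\cite{Bhatia} covers the standard facts from matrix analysis that we use.

Let \(Z\) be a positive semi-definite operator of finite trace. It is a quantum state if its trace is \(1\). We list its eigenvalues in decreasing order and pad the list with zeros, so that \(s_k(Z)\) is defined for all \(k\geq0\). For two such operators, possibly on different spaces, \(Z\preceq Z'\) means that \(\tr Z=\tr Z'\) and \(s_k(Z)\leq s_k(Z')\) for all \(k\). Since the eigenvalues of a tensor product are the products of the eigenvalues,
\begin{align}
\label{eq:supermult}
s_{jk}(Z\otimes\sigma)\geq s_k(Z)\,s_j(\sigma).
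\end{align}

For \(t>0\), the \emph{excess} of \(Z\) over \(t\) is
\begin{align}
h_t(Z):=\sum_i(\la_i(Z)-t)_+,\qquad x_+:=\max(x,0).
\end{align}
It is additive over direct sums and satisfies \(h_t(cZ)=c\,h_{t/c}(Z)\) for \(c>0\). Excesses and eigenvalue sums determine each other:
\begin{align}
\label{eq:duality}
h_t(Z)=\max_{k\geq0}\big(s_k(Z)-kt\big),\qquad
s_k(Z)=\inf_{t>0}\big(kt+h_t(Z)\big).
\end{align}
Hence, if the traces agree, then \(Z\preceq Z'\) is equivalent to \(h_t(Z)\leq h_t(Z')\) for all \(t>0\).

For \(Z\) on \(\bC^d\) and \(k\in[d]\), Fan's maximum principle \cite{Fan} says that
\begin{align}
\label{eq:fan}
s_k(Z)=\max_{\dim W=k}\tr(P_WZ)=\max\{\tr(YZ)\mid 0\leq Y\leq I,\ \tr Y=k\}.
\end{align}

Lastly, let \(A\geq0\) act on \(\bC^d\), and choose an orthonormal eigenbasis ordered by decreasing eigenvalue. Let \(P_r\) project onto the span of its first \(r\) vectors, and put \(c_r:=\la_r(A)-\la_{r+1}(A)\geq0\). Then
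\begin{align}
\label{eq:layers}
A=\sum_{r=1}^dc_rP_r,\qquad A^\da=\sum_{r=1}^dc_rP_r^\da .
\end{align}

\section{Estimation schema}
\label{sec:schema}

In this section, \(A_1,\ldots,A_m\) are positive semi-definite operators on \(\bC^{d_A}\) and \(B_1,\ldots,B_m\) are positive semi-definite operators on \(\bC^{d_B}\). We put
\begin{align}
\label{eq:ZZ}
Z:=\sum_{i=1}^mA_i\otimes B_i,\qquad Z':=\sum_{i=1}^mA_i^\da\otimes B_i .
\end{align}

\begin{thm}
\label{thm:excess}
For every \(t>0\),
\begin{align}
\label{eq:excess}
\int_0^\infty h_t(e^{-z}Z)\,dz\leq h_t(Z').
\end{align}
\end{thm}

For \(t=1\), the left-hand side is \(\tr\varphi(Z)\), where
\begin{align}
\varphi(x):=\int_0^\infty(xe^{-z}-1)_+\,dz=
\begin{cases}
0,&0\leq x\leq1,\\
x-1-\ln x,&x\geq1 .
\end{cases}
\end{align}
The function \(\varphi\) is non-decreasing, and \(\varphi(x)\leq x-1-\ln x\) for all \(x>0\).

The plan is to factor \(Z\) as \((U+G)(U+G)^*\), where \(U\) is a contraction, \(U^*G\) is strictly triangular, and \(\|G\|_2^2\leq h_1(Z')\). We first explain why such a factorization is enough.

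\subsection{Triangular perturbations of a contraction}

\begin{lem}
\label{lem:triangular}
Let \(U\) and \(G\) be matrices of the same size such that \(UU^*\leq I\) and \(U^*G\) is nilpotent. Then
\begin{align}
\tr\varphi\big((U+G)(U+G)^*\big)\leq\|G\|_2^2 .
\end{align}
\end{lem}
\begin{proof}
Put \(K:=U^*G\) and
\begin{align}
R:=(U+G)^*(U+G)+(I-U^*U)=I+K+K^*+G^*G .
\end{align}
Since \(U\) is a contraction, \(R\geq(U+G)^*(U+G)\). Since \(K^*K=G^*UU^*G\leq G^*G\), we also have \(R\geq(I+K)^*(I+K)\). Nilpotency gives \(\det(I+K)=1\) and \(\tr K=0\). Therefore \(R\) is positive definite, \(\det R\geq1\), and \(\tr(R-I)=\|G\|_2^2\).

The operators \((U+G)(U+G)^*\) and \((U+G)^*(U+G)\) have the same nonzero eigenvalues. By Weyl's monotonicity principle,
\[
\tr\varphi\big((U+G)(U+G)^*\big)\leq\tr\varphi(R)\leq\tr(R-I)-\ln\det R\leq\|G\|_2^2. \qedhere
\]
\end{proof}

\subsection{Filling the identity}

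We \emph{subdivide} a list of vectors by replacing an entry \(v\) with the two consecutive entries \(\sqrt\theta\,v\) and \(\sqrt{1-\theta}\,v\), where \(0<\theta<1\). The next lemma packs a list of vectors under the identity, one at a time, and sets aside the components that lie in directions already filled.

\begin{lem}
\label{lem:filling}
Any finite list of vectors in \(\bC^{d_B}\) can be turned, by at most \(d_B\) subdivisions, into a list \(v_1,\ldots,v_M\) that admits decompositions \(v_j=u_j+g_j\) such that
\begin{enumerate}
\item[(a)] \(\sum_{j=1}^Mu_ju_j^*\leq I\);
\item[(b)] \(u_i^*g_j=0\) whenever \(i\geq j\);
\item[(c)] \(\sum_{j=1}^p\|g_j\|^2\leq h_1\big(\sum_{j=1}^pv_jv_j^*\big)\) for every \(p\in[M]\).
\end{enumerate}
\end{lem}
\begin{proof}
We go through the list in order. Once \(u_1,\ldots,u_j\) are chosen, we write
\begin{align}
L_j:=\sum_{i=1}^ju_iu_i^*,\qquad E_j:=\ker(I-L_j),
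\end{align}
so that \(L_0=0\) and \(E_0=\{0\}\). We will maintain \(L_j\leq I\). Then \(0\leq I-L_j\leq I-L_{j-1}\), which implies \(E_{j-1}\subseteq E_j\).

Suppose that \(L_{j-1}\leq I\). Let \(v\) be the next entry, and let \(u\) be its component in \(E_{j-1}^\perp\). If \(L_{j-1}+uu^*\leq I\), we take \(v_j:=v\).

Otherwise, let \(D\) be the restriction of \(I-L_{j-1}\) to \(E_{j-1}^\perp\), which is positive definite. As \(uu^*\not\leq D\), the number \(\theta:=1/(u^*D^{-1}u)\) lies in \((0,1)\). The operator \(D-\theta uu^*\) is positive semi-definite and annihilates the nonzero vector \(D^{-1}u\). We subdivide \(v\), take \(v_j:=\sqrt\theta\,v\), and leave \(\sqrt{1-\theta}\,v\) as the next entry.

In both cases we define
\begin{align}
g_j:=P_{E_{j-1}}v_j,\qquad u_j:=v_j-g_j,
\end{align}
and then \(L_j\leq I\). In the second case \(\dim E_j>\dim E_{j-1}\), so this case occurs at most \(d_B\) times. The procedure therefore ends, and (a) holds.

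If \(i\geq j\), then \(g_j\in E_{j-1}\subseteq E_{i-1}\), while \(u_i\in E_{i-1}^\perp\). This is (b).

For (c), let \(Q:=P_{E_p}\). For \(j\leq p\), we have \(Qg_j=g_j\) and \(u_j^*g_j=0\), so
\begin{align}
\|Qv_j\|^2=\|Qu_j\|^2+\|g_j\|^2 .
\end{align}
Moreover, \(\sum_{j\leq p}\|Qu_j\|^2=\tr(QL_p)=\tr Q\). Hence
\begin{align}
\sum_{j=1}^p\|g_j\|^2=\tr\Big(Q\sum_{j=1}^pv_jv_j^*\Big)-\tr Q\leq h_1\Big(\sum_{j=1}^pv_jv_j^*\Big),
\end{align}
by Eqs.~\ref{eq:fan} and~\ref{eq:duality}.
\end{proof}

The important feature of (c) is that one decomposition serves all initial segments of the list.

\begin{proof}[Proof of Thm.~\ref{thm:excess}]
Replacing each \(B_i\) by \(B_i/t\), we may assume \(t=1\). Expand each \(A_i\) as in Eq.~\ref{eq:layers}, and write each \(B_i\) as a sum of positive semi-definite rank-one operators. This gives
\begin{align}
\label{eq:rankone}
Z=\sum_{j=1}^MP_j\otimes v_jv_j^*,\qquad Z'=\sum_{j=1}^MP_j^\da\otimes v_jv_j^*,
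\end{align}
where \(P_j\) is now a projector of some rank \(r_j\geq1\). Order the terms so that \(r_1\geq\cdots\geq r_M\). Subdividing a vector, and attaching its projector to both pieces, preserves this order and Eq.~\ref{eq:rankone}. We may thus assume that \(v_j=u_j+g_j\) as in Lem.~\ref{lem:filling}.

Choose isometries \(V_j:\bC^{r_j}\to\bC^{d_A}\) with \(V_jV_j^*=P_j\), and form the block rows
\begin{align}
U:=\big[\,V_1\otimes u_1\ \cdots\ V_M\otimes u_M\,\big],\qquad
G:=\big[\,V_1\otimes g_1\ \cdots\ V_M\otimes g_M\,\big].
\end{align}
Then \(Z=(U+G)(U+G)^*\). By (a),
\begin{align}
UU^*=\sum_jP_j\otimes u_ju_j^*\leq I\otimes\sum_ju_ju_j^*\leq I .
\end{align}
The \((i,j)\) block of \(U^*G\) is \((u_i^*g_j)V_i^*V_j\), which vanishes for \(i\geq j\) by (b). So \(U^*G\) is nilpotent, and Lem.~\ref{lem:triangular} gives \(\tr\varphi(Z)\leq\|G\|_2^2\).

It remains to bound \(\|G\|_2^2\). We have \(Z'=\sum_{r=1}^{d_A}q_rq_r^*\otimes C_r\), where \(C_r:=\sum_{j:\,r_j\geq r}v_jv_j^*\). Each index set \(\{j\mid r_j\geq r\}\) is empty or an initial segment of \([M]\). So (c) yields
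\[
\|G\|_2^2=\sum_{j=1}^Mr_j\|g_j\|^2=\sum_{r=1}^{d_A}\ \sum_{j:\,r_j\geq r}\|g_j\|^2\leq\sum_{r=1}^{d_A}h_1(C_r)=h_1(Z'). \qedhere
\]
\end{proof}

Parts of this argument have relatives elsewhere. The increasing subspaces in Lem.~\ref{lem:filling} resemble the stopping projections of Cuculescu \cite{Cuculescu}. Filling capacity in order of arrival, and the constant \(1-1/e\), are familiar from online matching \cite{KVV}; Ref.~\cite{ESF} treats online allocation over the positive semi-definite cone. Log-determinants were used by Song, Wang, Tomamichel and Fang to prove approximate majorization for outputs of depolarizing channels \cite{SWTF}.

\subsection{Tightness of the estimate}

\begin{prop}
\label{prop:tight}
For every integer \(j\geq1\) and every \(\varepsilon>0\), there exist \(k\geq1\) and nonzero \(Z,Z'\) as in Eq.~\ref{eq:ZZ} such that
\begin{align}
s_{jk}(Z')\leq(1-e^{-j}+\varepsilon)\,s_k(Z).
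\end{align}
The \(A_i\) can be taken to be commuting projectors, and the \(B_i\) to have rank one.
\end{prop}

The construction is given in App.~\ref{sec:appendix}.

\begin{proof}[Proof of Thm.~\ref{thm:one}]
The \(j\)th eigenvalue of \(\tau\) is \(\int_{j-1}^je^{-z}dz\). The function \(c\mapsto h_t(cZ)\) is convex, so Jensen's inequality and Thm.~\ref{thm:excess} give
\begin{align}
\label{eq:jensen}
h_t(Z\otimes\tau)=\sum_{j\geq1}h_t(\la_j(\tau)Z)\leq\sum_{j\geq1}\int_{j-1}^jh_t(e^{-z}Z)\,dz\leq h_t(Z').
\end{align}
The traces agree, so \(Z\otimes\tau\preceq Z'\). If \(\sigma\preceq\tau\), then
\begin{align}
h_t(Z\otimes\sigma)=\sum_ih_t(\la_i(Z)\sigma)\leq\sum_ih_t(\la_i(Z)\tau)=h_t(Z\otimes\tau),
\end{align}
and Eq.~\ref{eq:one} follows.

Conversely, suppose that Eq.~\ref{eq:one} always holds. By Eq.~\ref{eq:supermult}, we have \(s_j(\sigma)s_k(Z)\leq s_{jk}(Z')\) for all \(j,k\) and all \(Z,Z'\). Prop.~\ref{prop:tight} then forces \(s_j(\sigma)\leq1-e^{-j}=s_j(\tau)\) for every \(j\). That is, \(\sigma\preceq\tau\).

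Finally, taking \(\sigma=\tau\) and \(j=1\) gives \((1-1/e)s_k(Z)\leq s_k(Z')\). The case \(j=1\) of Prop.~\ref{prop:tight} shows that this constant cannot be improved.
\end{proof}

\section{Applications to sums of tensor products}
\label{sec:apps}

We return to the sums \(X\) and \(\hX\) of Def.~\ref{def:sums}. The inequalities that hold without loss will come from the following criterion.

\begin{lem}
\label{lem:test}
Let \(k\leq d_1\cdots d_n\). Suppose that for every \(k\)-dimensional subspace \(W\) of \(\bigotimes_\ell\bC^{d_\ell}\), there is an operator \(Y\) with \(0\leq Y\leq I\) and \(\tr Y=k\) such that
\begin{align}
\label{eq:test}
\tr\big(P_W(P_1\otimes\cdots\otimes P_n)\big)\leq\tr\big(Y(P_1^\da\otimes\cdots\otimes P_n^\da)\big)
\end{align}
for all nonzero projectors \(P_\ell\) on \(\bC^{d_\ell}\). Then \(s_k(X)\leq s_k(\hX)\).
\end{lem}
\begin{proof}
Expanding every factor as in Eq.~\ref{eq:layers} gives \(\tr(P_WX)\leq\tr(Y\hX)\). Now apply Eq.~\ref{eq:fan} to both sides.
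\end{proof}

\subsection{Two factors}

Two of the factors can be aligned at no cost. See Sec.~\ref{sec:intro} for the attribution of this fact.

\begin{prop}
\label{prop:two}
If \(n=2\), then \(X\preceq\hX\) for every \(m\).
\end{prop}
\begin{proof}
The traces agree, so it suffices to check the hypothesis of Lem.~\ref{lem:test} for each \(k\leq d_1d_2\). Let \(\alpha_1\geq\cdots\geq\alpha_{d_1}\) be the eigenvalues of the partial trace \(\tr_2P_W\). They lie in \([0,d_2]\) and sum to \(k\). Define
\begin{align}
y_{a,b}:=\min\big(1,(\alpha_a-b+1)_+\big),\qquad
Y:=\sum_{a,b}y_{a,b}\,q_aq_a^*\otimes q_bq_b^* .
\end{align}
Then \(0\leq Y\leq I\), and \(\sum_{b\leq r}y_{a,b}=\min(\alpha_a,r)\) for every \(r\in[d_2]\). In particular, \(\tr Y=k\).

Let \(P_1,P_2\) be projectors of ranks \(r_1,r_2\), and put
\begin{align}
T:=\tr_2\big((I\otimes P_2)P_W(I\otimes P_2)\big).
\end{align}
The same expression with \(I-P_2\) in place of \(P_2\) equals \(\tr_2P_W-T\), so \(T\leq\tr_2P_W\). Also, \(P_W\leq I\) gives \(T\leq r_2I\). Hence \(\la_a(T)\leq\min(\alpha_a,r_2)\), and
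\[
\tr\big(P_W(P_1\otimes P_2)\big)=\tr(P_1T)\leq\sum_{a\leq r_1}\min(\alpha_a,r_2)=\tr\big(Y(P_1^\da\otimes P_2^\da)\big). \qedhere
\]
\end{proof}

\subsection{Any number of factors}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Prop.~\ref{prop:two}, we may assume that \(N:=n-2\geq1\). For \(0\leq p\leq N\), let \(X_p\) be obtained from \(X\) by applying \(^\da\) to the last \(p\) factors of every summand.

Let \(p<N\) and \(c>0\). We apply Thm.~\ref{thm:excess} with \(A_i:=A_{i,n-p}\), and with \(B_i\) equal to \(c\) times the tensor product of the other factors of the \(i\)th summand of \(X_p\). Reordering tensor factors does not change spectra, so
\begin{align}
\int_0^\infty h_t(ce^{-z}X_p)\,dz\leq h_t(cX_{p+1}).
\end{align}
For \(z\in[0,\infty)^N\), write \(|z|:=z_1+\cdots+z_N\). Integrating over one coordinate at a time, we obtain
\begin{align}
\int_{[0,\infty)^N}h_t(e^{-|z|}X)\,dz\leq h_t(X_N).
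\end{align}

The last \(N\) factors in \(X_N\) are diagonal. So \(X_N\) is a direct sum, over \(x\in[d_3]\times\cdots\times[d_n]\), of the operators
\begin{align}
\sum_{i=1}^m\Big(\prod_{\ell=3}^n\la_{x_\ell}(A_{i,\ell})\Big)A_{i,1}\otimes A_{i,2}.
\end{align}
By Prop.~\ref{prop:two}, each of them is majorized by the corresponding block of \(\hX\). Thus \(h_t(X_N)\leq h_t(\hX)\), and
\begin{align}
\label{eq:integral}
\int_{[0,\infty)^N}h_t(e^{-|z|}X)\,dz\leq h_t(\hX)\qquad\text{for all }t>0.
\end{align}

The eigenvalues of \(\tau^{\otimes N}\) are the averages of \(e^{-|z|}\) over the unit lattice cubes in \([0,\infty)^N\). As in Eq.~\ref{eq:jensen}, Jensen's inequality on each cube shows that the left-hand side of Eq.~\ref{eq:integral} is at least \(h_t(X\otimes\tau^{\otimes N})\). The traces agree, so Eq.~\ref{eq:main} holds. Eq.~\ref{eq:mainconst} follows from Eq.~\ref{eq:supermult}, because \(s_1(\tau^{\otimes N})=(1-1/e)^N\).
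\end{proof}

For large \(n\), Eq.~\ref{eq:integral} gives a smaller constant than Eq.~\ref{eq:mainconst}. The bound also extends to singular values. We write \(|M|:=(M^*M)^{1/2}\).

\begin{cor}
\label{cor:singular}
Let \(n\geq3\) and \(N:=n-2\), and put
\begin{align}
c_n:=\min\Big\{\Big(\frac e{e-1}\Big)^N,\ \exp\big((N!)^{1/N}\big)\Big\}=e^{n/e+O(\ln n)}.
\end{align}
For arbitrary operators \(M_{i,\ell}\) on \(\bC^{d_\ell}\) and every \(k\),
\begin{align}
s_k\Big(\Big|\sum_{i=1}^m\bigotimes_{\ell=1}^nM_{i,\ell}\Big|\Big)\leq c_n\,s_k\Big(\sum_{i=1}^m\bigotimes_{\ell=1}^n|M_{i,\ell}|^\da\Big).
\end{align}
\end{cor}
\begin{proof}
Consider positive semi-definite factors first, and let \(a:=(N!)^{1/N}\). The simplex \(\{z\in[0,\infty)^N\mid|z|\leq a\}\) has volume \(1\). On it, \(h_t(e^{-|z|}X)\geq e^{-a}s_k(X)-kt\). So Eq.~\ref{eq:integral} gives \(e^{-a}s_k(X)\leq kt+h_t(\hX)\) for all \(t>0\). By Eqs.~\ref{eq:duality} and~\ref{eq:mainconst}, we get \(s_k(X)\leq c_ns_k(\hX)\). The asymptotic form of \(c_n\) follows from Stirling's formula.

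The general case follows by a standard reduction. We may assume \(k\leq d_1\cdots d_n\). Put \(T_i:=\bigotimes_\ell M_{i,\ell}\) and \(T:=\sum_iT_i\). The singular value decomposition of \(T_i\) shows that \(2|x^*T_iy|\leq x^*|T_i^*|x+y^*|T_i|y\) for all vectors \(x,y\). Summing over \(i\), and over the first \(k\) pairs \((x,y)\) of left and right singular vectors of \(T\), gives
\begin{align}
2s_k(|T|)\leq s_k\Big(\sum_i\bigotimes_\ell|M_{i,\ell}^*|\Big)+s_k\Big(\sum_i\bigotimes_\ell|M_{i,\ell}|\Big).
\end{align}
The first part applies to both terms, and \(|M_{i,\ell}^*|^\da=|M_{i,\ell}|^\da\).
\end{proof}

\subsection{The inequalities that hold without loss}

For \(k=2\), we build the operator \(Y\) of Lem.~\ref{lem:test} from the outcome probabilities of swap tests performed on each factor. This is the measurement used in the product test analyzed by Harrow and Montanaro \cite{HM}.

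\begin{prop}
\label{prop:ktwo}
For all \(m\) and \(n\), it holds that \(s_1(X)\leq s_1(\hX)\) and \(s_2(X)\leq s_2(\hX)\).
\end{prop}
\begin{proof}
The triangle inequality gives \(s_1(X)\leq\sum_i\prod_\ell\la_1(A_{i,\ell})=s_1(\hX)\).

Let \(k=2\). If every \(d_\ell\) equals \(1\), then \(X=\hX\). Otherwise, one-dimensional factors can be absorbed into the others, so we assume that all \(d_\ell\geq2\). Let \(w_1,w_2\) be an orthonormal basis of \(W\), and consider the unit vector
\begin{align}
\omega:=\tfrac1{\sqrt2}(w_1\otimes w_2-w_2\otimes w_1)
\end{align}
in two copies of \(\bigotimes_\ell\bC^{d_\ell}\). Let \(F_\ell\) exchange the two copies of \(\bC^{d_\ell}\). These operators are commuting self-adjoint unitaries. Hence the operators
\begin{align}
Q_J:=\prod_{\ell\in J}\frac{I-F_\ell}2\prod_{\ell\notin J}\frac{I+F_\ell}2,\qquad J\subseteq[n],
\end{align}
are mutually orthogonal projectors that sum to \(I\). Put \(p_J:=\|Q_J\omega\|^2\). Since \(F_1\cdots F_n\omega=-\omega\), we have \(p_\varnothing=0\). So the numbers
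\begin{align}
y_\ell:=\sum_{J\neq\varnothing:\ \min J=\ell}p_J,\qquad\ell\in[n],
\end{align}
are non-negative and sum to \(1\).

Let \(\xi_0:=q_1\otimes\cdots\otimes q_1\), and let \(\xi_\ell\) be obtained from \(\xi_0\) by changing its \(\ell\)th factor to \(q_2\). The operator \(Y:=\xi_0\xi_0^*+\sum_{\ell=1}^ny_\ell\xi_\ell\xi_\ell^*\) satisfies \(0\leq Y\leq I\) and \(\tr Y=2\).

Now let \(P:=P_1\otimes\cdots\otimes P_n\) be a product of nonzero projectors, and let \(K:=\{\ell\mid\rank P_\ell\geq2\}\). For \(\ell\notin K\), the operator \(F_\ell\) fixes every vector in the range of \(P\otimes P\). Therefore \(P\otimes P\leq\sum_{J\subseteq K}Q_J\). It follows that the \(2\times2\) matrix \(T:=(w_a^*Pw_b)_{a,b}\) satisfies
\begin{align}
\det T=\omega^*(P\otimes P)\omega\leq\sum_{J\subseteq K}p_J\leq\sum_{\ell\in K}y_\ell .
\end{align}
Since \(T\leq I\), we have \(0\leq\det(I-T)=1-\tr T+\det T\). Hence
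\begin{align}
\tr(P_WP)=\tr T\leq1+\sum_{\ell\in K}y_\ell=\tr\big(Y(P_1^\da\otimes\cdots\otimes P_n^\da)\big),
\end{align}
and Lem.~\ref{lem:test} applies.
\end{proof}

The next example has the same form as Example~4.1 of Ref.~\cite{AKP}. We choose the vectors symmetrically, so that the spectrum can be computed by hand, and we enlarge the dimension to reach every \(k\geq3\).

\begin{example}
\label{ex:three}
Let \(k\geq3\), and let \(a,b\in\bC^k\) be unit vectors with \(a^*b=c:=9/10\). Put
\begin{align}
X:=I\otimes aa^*\otimes bb^*+bb^*\otimes I\otimes aa^*+aa^*\otimes bb^*\otimes I .
\end{align}
The nonzero eigenvalues of \(\hX\) are \(3\), with multiplicity one, and \(1\), with multiplicity \(3(k-1)\). So \(s_k(\hX)=k+2\).

We have \(X=\sum_iV_iV_i^*\) for the isometries
\[
V_1x:=x\otimes a\otimes b,\qquad V_2x:=b\otimes x\otimes a,\qquad V_3x:=a\otimes b\otimes x.
\]
Thus \(X\) has the same nonzero eigenvalues as the block matrix \((V_i^*V_j)_{i,j}\). This matrix is block circulant, because \(V_1^*V_2=V_2^*V_3=V_3^*V_1=c\,ba^*\). It is therefore unitarily equivalent to the direct sum of the operators \(I+c(\zeta ba^*+\bar\zeta ab^*)\) over the cube roots of unity \(\zeta\). Each of these has the eigenvalues
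\begin{align}
1+c\Big(c\operatorname{Re}\zeta\pm\sqrt{1-c^2(\operatorname{Im}\zeta)^2}\Big)
\end{align}
on the span of \(a\) and \(b\), and it is the identity on the orthogonal complement. We add the three eigenvalues with the plus sign to \(k-3\) of the \(3(k-2)\) eigenvalues equal to \(1\). Since \(4-3c^2=1.57>(5/4)^2\), this gives
\begin{align}
s_k(X)\geq k+c\big(1+\sqrt{4-3c^2}\big)>k+\tfrac{81}{40}>s_k(\hX).
\end{align}
\end{example}

\begin{proof}[Proof of Thm.~\ref{thm:class}]
Theorem~1.1 of Ref.~\cite{AKP} states that \(X\preceq\hX\) for \(m=2\), for all \(n\) and all dimensions. The case \(m=1\) is trivial. The case \(n=1\) is Fan's relation, the case \(n=2\) is Prop.~\ref{prop:two}, and the case \(k\leq2\) is Prop.~\ref{prop:ktwo}. If \(m,n,k\geq3\), we take Ex.~\ref{ex:three}, tensor each summand with \(n-3\) copies of \(q_1q_1^*\), and add \(m-3\) summands equal to zero.
\end{proof}

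\section{Concluding remarks}
\label{sec:conclusion}

The optimality in Thm.~\ref{thm:one} concerns the alignment of a single factor. We have not shown that the exponent \(n-2\) in Thm.~\ref{thm:main} is optimal. For \(n\geq3\), the best constant in Eq.~\ref{eq:mainconst} is greater than \(1\) by Ex.~\ref{ex:three} and at most \(c_n\) by Cor.~\ref{cor:singular}. We do not know whether it stays bounded as \(n\) grows.

Our method tolerates an extra factor that is never aligned. Let \(\gamma_n\) be the least constant such that
\begin{align}
\label{eq:extra}
s_k\Big(\sum_iA_{i,1}\otimes\cdots\otimes A_{i,n}\otimes B_i\Big)\leq\gamma_n\,s_k\Big(\sum_iA_{i,1}^\da\otimes\cdots\otimes A_{i,n}^\da\otimes B_i\Big)
\end{align}
for all \(k\) and all finite families of positive semi-definite operators. Applying Thm.~\ref{thm:one} \(n\) times gives \(\gamma_n\leq(e/(e-1))^n\). In this setting, exponential growth does occur.

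\begin{example}
In \(\bC^2\), let \(v_\pm:=\sqrt2\,q_1\pm q_2\), and put
\begin{align}
Z:=I\otimes4q_2q_2^*+q_1q_1^*\otimes v_+v_+^*+q_2q_2^*\otimes v_-v_-^* .
\end{align}
This is a direct sum of two \(2\times2\) blocks, each with trace \(7\) and determinant \(8\). So \(\tr Z^3=2(7^3-3\cdot7\cdot8)=350\). Aligning the first factor gives an operator \(Z'\) with spectrum \((6,4,4,0)\), so \(\tr Z'^3=344\).

After the factors are regrouped, Eq.~\ref{eq:extra} applies to the pair \(Z^{\otimes n},Z'^{\otimes n}\). By Fan's dominance theorem (Theorem~IV.2.2 of Ref.~\cite{Bhatia}), the inequalities for all \(k\) imply the same inequality for the Schatten \(3\)-norm. Hence \(\gamma_n\geq(350/344)^{n/3}\).
\end{example}

Any proof of a subexponential constant in Eq.~\ref{eq:mainconst} must therefore use the fact that every factor is aligned.

\appendix
\section{Proof of Prop.~\ref{prop:tight}}
\label{sec:appendix}

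We first choose a triangular matrix for which Lem.~\ref{lem:triangular} is nearly tight. We then place a copy of it along each path of a tree.

\subsection{First step}

Fix \(j\geq1\) and an integer \(L\geq1\). We use the following case of a theorem of Horn \cite{Horn}. Suppose that \(\mu_0\geq\cdots\geq\mu_L>0\) satisfy \(\mu_0\cdots\mu_p\geq1\) for all \(p\), with equality for \(p=L\). Then some \((L+1)\times(L+1)\) matrix has these singular values and has all its eigenvalues equal to \(1\). By Schur's theorem, the matrix can be taken to be upper triangular.

The numbers \(\mu_0:=e^{j/2}\) and \(\mu_1=\cdots=\mu_L:=e^{-j/(2L)}\) satisfy the hypothesis. We obtain an upper triangular matrix \(S=(S_{a,p})_{a,p=0}^L\) with unit diagonal and \(\la_1(SS^*)=e^j\). Put \(\beta_p:=\sum_{a<p}|S_{a,p}|^2\). Then
\begin{align}
\label{eq:beta}
\beta:=\sum_{p=0}^L\beta_p=\|S\|_2^2-(L+1)=e^j-1+L(e^{-j/L}-1),
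\end{align}
which tends to \(e^j-1-j\) as \(L\to\infty\).

\subsection{Second step}

Let \(D\geq2\) be an integer. We consider words \(w\) over the alphabet \([D]\) of length \(|w|\leq L\), including the empty word. The prefix of \(w\) of length \(a\) is denoted by \(w_{\leq a}\). Words of length \(L\) are called leaves, and \(k:=D^L\) is their number.

The first tensor factor has the standard basis indexed by the leaves. Let \(A_w\) be the diagonal projector onto the leaves that have \(w\) as a prefix. Its rank is \(D^{L-|w|}\). The second factor has an orthonormal basis \(\{f_w\}\) indexed by all the words. Define
\begin{align}
b_w:=\sum_{a=0}^{|w|}S_{a,|w|}\,f_{w_{\leq a}},\qquad
Z:=\sum_wA_w\otimes b_wb_w^*,\qquad
Z':=\sum_wA_w^\da\otimes b_wb_w^* .
\end{align}

The operator \(Z\) has one diagonal block for each leaf \(x\), namely \(\sum_{p=0}^Lb_{x_{\leq p}}b_{x_{\leq p}}^*\). This block is supported on the span of \(f_{x_{\leq0}},\ldots,f_{x_{\leq L}}\), and its matrix in that basis is \(SS^*\). Therefore
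\begin{align}
\label{eq:top}
s_k(Z)=ke^j .
\end{align}

The \(r\)th diagonal block of \(Z'\) is the sum of \(b_wb_w^*\) over the words with \(D^{L-|w|}\geq r\). So every block is one of the operators
\begin{align}
C_p:=\sum_{|w|\leq p}b_wb_w^*,\qquad0\leq p\leq L,
\end{align}
and \(C_p\) occurs at most \(D^{L-p}\) times.

The operator \(C_p\) is supported on the span of \(\{f_w\mid|w|\leq p\}\). On that space it equals \((I+G_p)(I+G_p)^*\), where \(G_pf_w:=b_w-f_w\). We have \(G_0=0\), so \(h_1(C_0)=0\). For \(p\geq1\), the range of \(G_p\) lies in the span of \(\{f_w\mid|w|<p\}\). Hence, as \(D\to\infty\) with \(S\) fixed,
\begin{align}
\rank G_p\leq2D^{p-1},\qquad
\|G_p\|_2^2=\sum_{a=0}^pD^a\beta_a=D^p\big(\beta_p+O(D^{-1})\big).
\end{align}
Since \(\|G_p\|_1\leq(\rank G_p)^{1/2}\|G_p\|_2\), we get
\begin{align}
h_1(C_p)&\leq\|G_p+G_p^*+G_pG_p^*\|_1\notag\\
&\leq2\|G_p\|_1+\|G_p\|_2^2\leq D^p\big(\beta_p+O(D^{-1/2})\big).
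\end{align}
Summing over the blocks gives \(h_1(Z')\leq k(\beta+O(D^{-1/2}))\). By Eqs.~\ref{eq:duality} and~\ref{eq:top},
\begin{align}
\frac{s_{jk}(Z')}{s_k(Z)}\leq\frac{jk+h_1(Z')}{ke^j}\leq\frac{j+\beta}{e^j}+O(D^{-1/2}).
\end{align}
By Eq.~\ref{eq:beta}, we can choose \(L\) so that \((j+\beta)/e^j\leq1-e^{-j}+\varepsilon/2\). We then choose \(D\) so that the error term is at most \(\varepsilon/2\). \qed

\begin{thebibliography}{99}

\bibitem{Alhejji} M.~A. Alhejji. Refining Ky Fan's majorization relation with linear programming. \emph{Ann. Henri Poincar\'e}, 2025. arXiv:2410.18254.

\bibitem{AKP} M.~A. Alhejji and C.~Kelson-Packer. A majorization relation for a sum of two tensor products of positive semidefinite operators, 2026. arXiv:2607.07913.

\bibitem{AlhejjiKnill} M.~A. Alhejji and E.~Knill. Towards a resolution of the spin alignment problem. \emph{Commun. Math. Phys.}, 405:119, 2024.

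\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Cuculescu} I.~Cuculescu. Martingales on von Neumann algebras. \emph{J. Multivariate Anal.}, 1:17--27, 1971.

\bibitem{ESF} R.~Eghbali, J.~Saunderson, and M.~Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone, 2018. arXiv:1802.01312.

\bibitem{Fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem{HM} A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. \emph{J. ACM}, 60(1):3, 2013.

\bibitem{Horn} A.~Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.}, 5:4--7, 1954.

\bibitem{KVV} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{Proc. 22nd ACM Symposium on Theory of Computing}, pages 352--358, 1990.

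\bibitem{Leditzky} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin. The platypus of the quantum channel zoo. \emph{IEEE Trans. Inf. Theory}, 69:3825--3849, 2023.

\bibitem{NielsenKempe} M.~A. Nielsen and J.~Kempe. Separable states are more disordered globally than locally. \emph{Phys. Rev. Lett.}, 86:5184--5187, 2001.

\bibitem{SongChen} Z.~Song and L.~Chen. A counterexample to the strong spin alignment conjecture, 2026. arXiv:2603.25410.

\bibitem{SWTF} Z.~Song, X.~Wang, M.~Tomamichel, and K.~Fang. Approximate majorization and high-order capacity of quantum depolarizing channels, 2026. arXiv:2609.37240.

\bibitem{Wolf} M.~M. Wolf et al. Ky Fan majorization for binary tensor products. Preprint, 2026. Cited from memory; the bibliographic details are unverified, and no proof here relies on it.

\end{thebibliography}
\end{document}
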